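# Between PCA and GLS: The Exact Limit of Factor Estimation under Unstructured Idiosyncratic Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When idiosyncratic noise is heteroskedastic or cross-sectionally correlated, principal component analysis (PCA) estimates latent factors less accurately than generalized least squares (GLS). Feasible GLS usually assumes a diagonal or sparse noise covariance. We determine how much of the gain survives without such structure. We consider an $N\times T$ panel with a fixed number of stationary ergodic factors, possibly non-Gaussian, of finite Fisher information and common strength $\lambda\to\infty$. The noise is separable and stationary in time, with bounded covariance, and $N=o(\lambda T)$. The optimal mean squared error is, to first order,
$$V_{\rm GLS}+\big\{(V_{\rm PC}-V_{\rm GLS})^{-1}+(T/N)J\big\}^{-1},$$
where the information matrix $J$ measures how far the factor process is from Gaussian noise. We assume $J\succ0$, which fails only if some factor is itself such noise. For Gaussian noise the formula is a local minimax lower bound for all estimators. For sub-Gaussian noise it is attained, to any prescribed accuracy, by a shrinkage estimator built from temporally weighted moments. Thus GLS accuracy is reachable when $T\gg N\lambda^2$, and PCA is already optimal when $T\ll N\lambda^2$. For pervasive factors the boundary is $T\asymp N^2$.

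## 1 Introduction

Consider the approximate factor model
$$X=LF^\top+E,\tag{1}$$
with loadings $L\in\mathbb R^{N\times r}$, factors $F=[f_1,\dots,f_T]^\top\in\mathbb R^{T\times r}$, and noise whose columns have covariance $\Sigma_{\rm C}$. Let $\lambda$ be the order of the singular values of $L$. To first order, the PCA estimate of $f_t$ is a least squares regression of the $t$-th column of $X$ on $L$ (Bai, 2003). Its error covariance and that of the infeasible GLS regression are
$$V_{\rm PC}=(L^\top L)^{-1}L^\top\Sigma_{\rm C}L(L^\top L)^{-1},\qquad V_{\rm GLS}=(L^\top\Sigma_{\rm C}^{-1}L)^{-1}.$$
Write $D=V_{\rm PC}-V_{\rm GLS}\succeq0$ for the gap.

Closing this gap is an old problem. The covariance of the PCA residuals is singular, so it cannot simply be inverted (Boivin and Ng, 2006). Existing efficiency results therefore take $\Sigma_{\rm C}$ as known or suitably estimable (Choi, 2012), use only its diagonal (Breitung and Tenhofen, 2011; Bai and Li, 2016), or require sparsity (Bai and Liao, 2013). Barigozzi, Fresoli and Ruiz (2026) compare the errors of the standard extraction methods.

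Lyu and Yuan (2025) avoid structure on $\Sigma_{\rm C}$ by a different route. Their weighted PCA (WPCA) takes the leading eigenvectors of $XQX^\top$ for a temporal weight $Q$. A suitable $Q$ removes a loading bias proportional to $U^\top\Sigma_{\rm C}U_\perp$, where $U$ spans the columns of $L$. They note that their method gives no order improvement for the factors.

However, the matrix $U^\top\Sigma_{\rm C}U_\perp$ also determines the gap. Block inversion gives
$$D=(U^\top L)^{-1}\,U^\top\Sigma_{\rm C}U_\perp\,(U_\perp^\top\Sigma_{\rm C}U_\perp)^{-1}\,U_\perp^\top\Sigma_{\rm C}U\,(L^\top U)^{-1}.\tag{2}$$
So the bias that weighting removes from the loadings is what GLS needs in order to improve the factors. Can it be estimated and put to that use? If so, how much of $D$ can be recovered?

There are two obstacles. GLS amounts to regressing the least squares estimate on the $N-r$ series $U_\perp^\top X$ and subtracting the fit. The fit has variance of order $\lambda^{-2}$, while the factor, of variance one, acts as the regression error. Estimating the coefficients thus costs about $N/T$, which may exceed the gain. Second, $U$ is unknown, and with the PCA estimate of $U$ the regression returns exactly zero. Something other than the contemporaneous covariance must identify the coefficients.

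We show that both obstacles are captured by one $r\times r$ matrix $J$, and that the optimal error is
$$\mathcal R(J)=V_{\rm GLS}+\Big(D^{-1}+\frac TN J\Big)^{-1}.\tag{3}$$

**Example 1.1 (Autoregressive factor).** If the noise is serially uncorrelated and $f_t$ is a Gaussian AR(1) process with coefficient $\beta$, then $J=2\beta^2/(1-\beta^2)$. One lead and one lag suffice to attain (3).

**Example 1.2 (Independent non-Gaussian factor).** If the noise is serially uncorrelated and the $f_t$ are i.i.d. with unit variance and Fisher information $\mathcal I$, then $J=\mathcal I-1$. Autocovariances are useless here, yet GLS accuracy is attainable when $\mathcal I>1$ and $T\gg N\lambda^2$.

Several ingredients have precedents. Forni et al. (2005) and Gao and Tsay (2022) use factor dynamics to construct projections other than that of PCA. In array processing, the sample minimum variance beamformer is known to need more data when the signal is stronger (Feldman and Griffiths, 1994; Wax and Anu, 1996). That is a statement about one estimator.

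The closest antecedent is in blind source extraction. For i.i.d. sources in fixed dimension, the Cramér–Rao bound on the interference-to-signal ratio is $(N-1)/\{T(\mathcal I-1)\}$; see Kautský et al. (2019) and the references there. It corresponds to setting $V_{\rm GLS}=0$ and $D=\infty$ in (3), and it applies to unbiased estimators. In large factor models it can far exceed the error of PCA, so it does not limit what can be done. Our estimator combines score-based estimating equations (Pham and Garat, 1997), score matching (Hyvärinen, 2005) and matrix shrinkage (Efron and Morris, 1972). The harmonic sum in (3) has the form familiar from Pinsker (1980). We know of no earlier result that determines the attainable part of $D$ for unstructured $\Sigma_{\rm C}$.

Under the assumptions of Section 2, our contributions are as follows.

- *Methodology.* We construct a shrinkage correction to PCA and find its exact first-order error. It does not require knowledge of the factor law or of either noise covariance, beyond an upper bound on $\|\Sigma_{\rm C}\|$.
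- *Theory.* For Gaussian noise, we prove that (3) is a lower bound for all estimators, locally around every parameter value. The resulting transition occurs at $T\asymp N\lambda^2$, where Lyu and Yuan find that the bias of PCA begins to dominate their loading error bound.
- *Adaptivity.* When $J\succ0$, a large enough fixed dictionary of instruments brings the estimator arbitrarily close to (3).

Section 2 gives the assumptions and defines $J$. Section 3 contains the estimator, the lower bound and the examples. Section 4 treats the choice of instruments. All proofs are in the Supplementary Material.

**Notation.** Limits are taken as $N,T\to\infty$ with $r$ fixed and known. Let $n=N\vee T$ and $\gamma=N/T$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_A$ for the projector onto the column space of $A$, and $\int$ for the average over $\omega\in[-\pi,\pi]$. For $D,J\succeq0$ put $M(D,J)=(I_r+DJ/\gamma)^{-1}D$. Formula (3) means $V_{\rm GLS}+M(D,J)$, which also covers singular $D$.

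## 2 Weighted PCA and Factor Estimation

**Assumption 1.** The process $(f_t)_{t\in\mathbb Z}$ is stationary, ergodic and independent of $E$. Its law does not depend on $(N,T)$, and $\mathbb Ef_t=0$, $\mathbb Ef_tf_t^\top=I_r$. There is a square-integrable function $\psi_0$ of the process, called the score, such that
$$\mathbb E[\psi_0\,g]=\mathbb E[\nabla_{f_0}g]\tag{4}$$
for every $C^1$ function $g$ of finitely many $f_t$'s with bounded gradient.

We write $\psi_t$ for the time shifts of $\psi_0$. Condition (4) says that the law of $f_0$, given all other dates, has finite Fisher information.

**Assumption 2.** $E=\Sigma_{\rm C}^{1/2}G\Sigma_{\rm T}^{1/2}$, where $G$ has independent entries with mean zero, variance one and uniformly bounded sub-Gaussian norms. Moreover $[\Sigma_{\rm T}]_{ts}=h_{t-s}$ for a fixed symmetric sequence with $h_0=1$, $\sum_k|h_k|<\infty$ and $h(\omega):=\sum_kh_ke^{ik\omega}>0$.

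**Assumption 3.** $\lambda\to\infty$ and $N=o(\lambda T)$. For a constant $\kappa\ge1$, the pair $(L,\Sigma_{\rm C})$ lies in the class $\Theta(\kappa)$ defined by
$$\lambda/\kappa\le\sigma_r(L)\le\sigma_1(L)\le\kappa\lambda,\qquad 0\prec\Sigma_{\rm C}\preceq\kappa I_N,\qquad \operatorname{Tr}\Sigma_{\rm C}\ge N/\kappa.$$

No sparsity, incoherence or uniform lower bound on the eigenvalues of $\Sigma_{\rm C}$ is imposed. The upper bounds below hold along every sequence in $\Theta(\kappa)$, and hence uniformly.

Factors are identified only up to an invertible linear map. We therefore measure the error of $\widehat F\in\mathbb R^{T\times r}$ after the best alignment:
$$\mathcal L(\widehat F)=T^{-1}F^\top(I_T-P_{\widehat F})F.$$
Its trace is $\min_{R}T^{-1}\|\widehat FR-F\|_{\rm F}^2$.

### 2.1 The Error of Weighted PCA

PCA and WPCA both estimate the factor space by the columns of $X^\top\widehat U$, where $\widehat U$ is an orthonormal estimate of $U$.

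**Proposition 1.** *Suppose that Assumptions 1–3 hold. If $\|\widehat U\widehat U^\top-UU^\top\|=o_p(\sqrt{T/n})$, then $\mathcal L(X^\top\widehat U)=V_{\rm PC}+o_p(\lambda^{-2})$. The condition holds for ordinary PCA.*

In particular, if $N=O(T)$, all weights that estimate $U$ consistently give the same first-order factor error. Any gain must come from a different second stage.

### 2.2 The Information in the Factor Process

For square-integrable vector functions $a_0,b_0$ of the factor process, with shifts $a_t,b_t$, define
$$\langle a,b\rangle_h=\sum_kh_k\,\mathbb E[a_0b_k^\top].$$
On scalar functions this is an inner product equivalent to that of $L^2$, because $h$ is bounded above and away from zero.

By Wiener's lemma, the Fourier coefficients $h_k^-$ of $1/h$ are summable. Put $f_t^-=\sum_kh_k^-f_{t+k}$. Then $\langle a,f^-\rangle_h=\mathbb E[a_0f_0^\top]$ for every $a$, so (4) gives $\langle\psi,f^-\rangle_h=I_r$. Define
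$$C=\langle f^-,f^-\rangle_h^{-1},\qquad\psi_t^*=\psi_t-Cf_t^-,\qquad J=\langle\psi^*,\psi^*\rangle_h=\langle\psi,\psi\rangle_h-C.\tag{5}$$
Thus $\psi^*$ is the part of the score orthogonal to $f^-$, and $\mathbb E[\psi_0^*f_0^\top]=0$. The subtracted matrix $C$ is the information lost by not knowing the loadings.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If the factors are Gaussian with a continuous positive definite spectral density $s$, normalized by $\int s=I_r$, then $J=\int hs^{-1}-(\int s/h)^{-1}$.*

*(ii) For a unit vector $a$, we have $Ja=0$ if and only if $(a^\top f_t)_t$ is Gaussian, has autocovariances $h_k$, and is independent of $((I_r-aa^\top)f_t)_t$.*

A factor as in (ii) can be moved into the noise without changing the separable covariance form. The condition $J\succ0$ excludes exactly this case.

## 3 Factor Estimation: Shrinkage and Optimality

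### 3.1 The Error of a Shrinkage Estimator

Fix integers $m,d\ge0$ and let $w_t=(f_{t-m},\dots,f_{t+m})$. The *dictionary* $\phi(w_t)\in\mathbb R^p$ lists two kinds of instruments:

- the coordinates of $f_{t+k}$ for $0<|k|\le m$;
- the products of $e^{-\|w_t\|^2/2}$ with the monomials in $w_t$ of degree less than $d$.

Its first and second derivatives are bounded. Let $\partial_k\phi$ be its $p\times r$ Jacobian with respect to $f_{t+k}$, and define
$$\Gamma=\mathbb E[f_0\phi(w_0)^\top],\qquad\phi_t^\circ=\phi(w_t)-\Gamma^\top f_t,\qquad\Omega=\langle\phi^\circ,\phi^\circ\rangle_h,$$
$$\Lambda=\sum_{|k|\le m}h_k\,\mathbb E\,\partial_k\phi(w_0)-\Gamma^\top,\qquad J_\phi=\Lambda^\top\Omega^{-1}\Lambda.$$
Proposition 3 below shows that $\Omega\succ0$ and that $J_\phi$ is the part of $J$ captured by the dictionary.

> **Algorithm 1 (Shrinkage toward PCA).** *Input:* $X$, $r$, $\phi$, $\kappa$.
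>
> 1. Let $\widehat F_0$ be $\sqrt T$ times the leading $r$ right singular vectors of $X$, and let $\widehat\lambda=\sigma_r(X)/\sqrt T$. Let $\widehat e_t$ be the columns of $\widehat E=X(I_T-P_{\widehat F_0})$. With $b=\lceil\sqrt{N\wedge T}\rceil$, set
> $$\widehat h_k=(1-|k|/b)_+\sum_t\widehat e_t^\top\widehat e_{t+|k|}\big/\|\widehat E\|_{\rm F}^2,\qquad\widehat\Sigma_{\rm T}=(\widehat h_{t-s}).$$
> 2. Form windows $\widehat w_t$ from the rows of $\widehat F_0$, padding with zeros. Let $\Phi$ have rows $\phi(\widehat w_t)^\top$, and set
> $$\widehat\Gamma=\widehat F_0^\top\Phi/T,\qquad\widetilde\Phi=\Phi-\widehat F_0\widehat\Gamma,\qquad\widehat\Omega=\widetilde\Phi^\top\widehat\Sigma_{\rm T}\widetilde\Phi/T,$$
> $$\widehat\Lambda=T^{-1}\sum_t\sum_{|k|\le m}\widehat h_k\,\partial_k\phi(\widehat w_t)-\widehat\Gamma^\top,\qquad\widehat J=\widehat\Lambda^\top\widehat\Omega^{-1}\widehat\Lambda.$$
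> 3. Compute $W=P_{X^\top}\widetilde\Phi\,\widehat\Omega^{-1}\widehat\Lambda\widehat J^{-1}$.
> 4. Obtain $\widehat D$ from $W^\top W/T-\gamma\widehat J^{-1}$ by clipping its eigenvalues to $[0,2\kappa/\widehat\lambda^2]$.
>
> *Output:* $\widehat F=\widehat F_0-W\widehat K$, where $\widehat K=(\widehat D+\gamma\widehat J^{-1})^{-1}\widehat D$. If an inverse fails to exist, output $\widehat F_0$.

The matrix $W$ is a noisy estimate of the difference between PCA and GLS, and $\widehat K$ shrinks it.

When $d=0$, the algorithm is a form of temporal weighting. Each instrument is then $QX^\top u$, for a shift matrix $Q$ and a vector $u$ in the estimated loading space. If $XX^\top$ is invertible, its projection is $X^\top(XX^\top)^{-1}(XQX^\top)u$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $J_\phi\succ0$. Then the output of Algorithm 1 satisfies*
$$\mathcal L(\widehat F)=\mathcal R(J_\phi)+o_p(\lambda^{-2}).$$

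Since $\mathcal R(J_\phi)\preceq V_{\rm PC}$, the estimator is never worse than PCA to first order.

### 3.2 Lower Bound

Fix a sequence $(L_0,\Sigma_0)\in\Theta(\kappa)$. Let $U$ span the columns of $L_0$, and let $\mathcal R_0$ denote (3) at $(L_0,\Sigma_0)$. For $\delta>0$, let $\mathcal N_\delta$ consist of those $(L,\Sigma_{\rm C})\in\Theta(3\kappa)$ that have the same $V_{\rm GLS}$ as $(L_0,\Sigma_0)$ and satisfy
$$\|L-L_0\|\le\delta,\qquad\|U^\top(\Sigma_{\rm C}-\Sigma_0)U\|\le\delta,\qquad\|U_\perp^\top(\Sigma_{\rm C}-\Sigma_0)U_\perp\|\le\delta.$$
In essence, only the direction of the block $U^\top\Sigma_{\rm C}U_\perp$ is left free. On $\mathcal N_\delta$, the matrix $V_{\rm PC}$ varies by $O(\delta\lambda^{-2})$. By Lemma 3 below, so does $\mathcal R(J)$ under the conditions of the next theorem.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $G$ is Gaussian, and either $J\succ0$ or $T=O(N\lambda^2)$. Let $\epsilon,\delta>0$, and let $S\succeq0$ be a bounded sequence of $r\times r$ matrices. Then every estimator $\widehat F$ satisfies*
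$$\sup_{(L,\Sigma_{\rm C})\in\mathcal N_\delta}\mathbb P\Big\{\operatorname{Tr}[S\,\mathcal L(\widehat F)]\ge\operatorname{Tr}[S\,\mathcal R_0(J)]-\epsilon\lambda^{-2}\Big\}\to1.$$
*The estimator may depend on $L_0$, $\Sigma_0$, $h$ and the law of the factors. If the supremum is restricted to $L=L_0$, the conclusion holds with $J+C$ in place of $J$.*

The two theorems locate the transition between PCA and GLS.

**Corollary 1.** *Suppose that Assumptions 1–3 hold.*

*(i) If $T=o(N\lambda^2)$ and $G$ is Gaussian, Theorem 2 holds with $V_{\rm PC}$ in place of $\mathcal R_0(J)$, even when $L=L_0$ is known. Hence ordinary PCA is locally minimax.*

*(ii) If $T\gg N\lambda^2$ and $J_\phi\succ0$, Algorithm 1 has $\mathcal L(\widehat F)=V_{\rm GLS}+o_p(\lambda^{-2})$.*

Stronger factors therefore require a longer panel for efficient estimation. For pervasive factors, $\lambda^2\asymp N$, part (i) covers the range $\sqrt N\ll T\ll N^2$. This is the range in which Bai (2003) obtains centered normal limits for both factors and loadings. Within it, a guaranteed first-order gain over PCA requires further information about $\Sigma_{\rm C}$, such as sparsity.

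Part (ii) can give an improvement in order. Take $r=1$ and $L=\lambda N^{-1/2}\mathbf 1$. Let half of the series have noise variance one and the other half variance $\eta\to0$, and then rotate the panel by an unknown orthogonal matrix. We have $V_{\rm PC}\sim1/(2\lambda^2)$ and $V_{\rm GLS}\sim2\eta/\lambda^2$. So Algorithm 1 has error $o_p(\lambda^{-2})$.

The results carry over to the common component, which is free of rotations.

**Corollary 2.** *Suppose that the conditions of Theorem 1 hold and $N=o(T)$. Then*
$$T^{-1}\|XP_{\widehat F}-LF^\top\|_{\rm F}^2=\operatorname{Tr}[L^\top L\,\mathcal R(J_\phi)]+o_p(1).$$
*Under the conditions of Theorem 2, every estimator $\widehat{\mathcal C}$ of $LF^\top$ satisfies*
$$\sup_{\mathcal N_\delta}\mathbb P\Big\{T^{-1}\|\widehat{\mathcal C}-LF^\top\|_{\rm F}^2\ge\operatorname{Tr}[L_0^\top L_0\,\mathcal R_0(J)]-\epsilon\Big\}\to1.$$

### 3.3 Examples

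For one factor, the attainable fraction of the gap is
$$\frac{V_{\rm PC}-\mathcal R(J)}{D}=\frac{DJT}{DJT+N}.$$

**Autoregressive factor.** Let the factor be Gaussian AR(1) with coefficient $\beta$, and let $h_k=\theta^{|k|}$, where $|\beta|,|\theta|<1$. Proposition 2(i) gives
$$J=\frac{2(\beta-\theta)^2(1-\beta\theta)}{(1-\beta^2)(1+\theta^2-2\beta\theta)}.$$
Thus what matters is the difference in persistence between factor and noise.

For $\theta=0$, the score is proportional to $(1+\beta^2)f_t-\beta(f_{t-1}+f_{t+1})$. The dictionary with $m=1$ and $d=0$ then has $J_\phi=J$. To illustrate the formula, take $\beta=0.9$ and the dimensions $N=121$, $T=777$ of the monthly panel used by Lyu and Yuan. Then $N/(TJ)\approx0.018$, so half of the gap is attainable when the gap equals 1.8% of the factor variance.

**Independent non-Gaussian factor.** Let $\Sigma_{\rm T}=I_T$ and let the $f_t$ be i.i.d. with density $p_0$. Then $\psi_t=-(p_0'/p_0)(f_t)$ and $C=1$, so $J=\mathcal I-1$. A Laplace factor has $J=1$, the same as a Gaussian AR(1) factor with $\beta^2=1/3$. Here $J_\phi=0$ whenever $d=0$, so the nonlinear instruments are essential.

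## 4 Adaptivity: Choice of Instruments

**Proposition 3.** *Under Assumptions 1 and 2, $\Omega\succ0$, $J_\phi\preceq J$, and $\lim_{m\to\infty}\lim_{d\to\infty}J_\phi=J$. For Gaussian factors as in Proposition 2(i), $J_\phi\to J$ as $m\to\infty$ with $d=0$.*

**Corollary 3.** *Suppose that Assumptions 1–3 hold and $J\succ0$. For every $\epsilon>0$ there is a dictionary, depending only on $\epsilon$, $\kappa$, $h$ and the factor law, for which Algorithm 1 satisfies*
$$\sup_{\Theta(\kappa)}\mathbb P\big\{\|\mathcal L(\widehat F)-\mathcal R(J)\|>\epsilon\lambda^{-2}\big\}\to0.$$

Applied with $3\kappa$ in place of $\kappa$, this matches Theorem 2. So (3) is the exact local minimax error under Gaussian noise. Knowing $h$, the factor law and the size of the gap brings no first-order benefit.

These results are asymptotic, and we report no numerical experiments. They do not cover bounded $\lambda$, factors of different orders of strength, or deterministic smooth factors, for which no score exists. The lower bound uses Gaussian noise and may be improvable for particular non-Gaussian noise laws. We also give no data-driven rule for choosing $(m,d)$.

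---

# Supplementary Material

## A Summary

The upper bound linearizes the instruments around the true factors. The linear term is a weighted quadratic form in the noise, and its trace bias supplies the GLS correction. The lower bound randomizes $U^\top\Sigma_{\rm C}U_\perp$ and the loadings together. It then integrates by parts, as in the van Trees inequality (Gill and Levit, 1995), with a cutoff that yields a bound in probability.

Section B collects lemmas. Sections C–E prove the results of Sections 2–4. Orders of matrices refer to the spectral norm.

## B Useful Lemmas and Additional Notation

Put $\widetilde E=G\Sigma_{\rm T}^{1/2}$, $L^\dagger=L(L^\top L)^{-1}$ and $F_1=F(F^\top F/T)^{-1/2}$. By ergodicity, $\|F_1-F\|=o_p(\sqrt T)$. The matrices $\Psi,\Psi^*,F^-,\Phi^\circ$ have rows $\psi_t^\top,\psi_t^{*\top},f_t^{-\top},\phi_t^{\circ\top}$ for $1\le t\le T$.

**Lemma 1.** *Let $Q\in\mathbb R^{T\times T}$ and $a\in\mathbb R^T$ be functions of the factor process. Let $S\in\mathbb R^{N\times N}$ and $u\in\mathbb R^N$ be deterministic. Conditionally on the factor process:*

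*(a) $\widetilde EQ\widetilde E^\top=\operatorname{Tr}(Q\Sigma_{\rm T})I_N+O_p(\|Q\|\sqrt{Nn})$. In particular, $\widetilde E=O_p(\sqrt n)$.*

*(b) $\operatorname{Tr}(S\widetilde EQ\widetilde E^\top)$ has mean $\operatorname{Tr}(S)\operatorname{Tr}(Q\Sigma_{\rm T})$ and standard deviation $O(\|S\|_{\rm F}\|Q\|_{\rm F})$.*

*(c) $u^\top\widetilde Ea$ is centered, with sub-Gaussian norm $O(\|u\|\|a\|)$. In particular, $\widetilde Ea=O_p(\sqrt N\|a\|)$.*

*Proof.* For unit vectors $u,u'$, the variable $u^\top\widetilde EQ\widetilde E^\top u'$ is a quadratic form in $G$ with matrix $uu'^\top\otimes\Sigma_{\rm T}^{1/2}Q\Sigma_{\rm T}^{1/2}$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by $O(\|Q\|(\sqrt{Tx}+x))$ with probability at least $1-2e^{-x}$. Taking $x$ to be a large multiple of $N$ and using a $1/4$-net gives (a), as in Lyu and Yuan (2025).

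Part (b) is the variance bound for a quadratic form in independent variables with bounded fourth moments. Part (c) is the bound for a sum of independent sub-Gaussian variables. ∎

**Lemma 2.** *For square-integrable functions $a_0,b_0$ of the factor process, $T^{-1}\sum_{t,s\le T}h_{t-s}a_tb_s^\top\to\langle a,b\rangle_h$ in $L^1$. Also, $\mathbb E\|\Sigma_{\rm T}^{-1}F-F^-\|_{\rm F}^2=o(T)$.*

*Proof.* For the first claim, apply the ergodic theorem at each lag and use $\sum|h_k|<\infty$. For the second, row $t$ of $F-\Sigma_{\rm T}F^-$ is $\sum_{s\notin[1,T]}h_{t-s}f_s^{-\top}$. Its $L^2$ norm is at most a constant times $\sum_{|k|\ge t\wedge(T+1-t)}|h_k|$. Sum the squares over $t$ and use $\|\Sigma_{\rm T}^{-1}\|\le1/\min h$. ∎

**Lemma 3.** *Suppose that $J\succ0$ or $T=O(N\lambda^2)$. If $D,D'\succeq0$ are $O(\lambda^{-2})$ and $J'\succeq J/2$, then*
$$\|M(D',J')-M(D,J)\|\lesssim\|D'-D\|+\lambda^{-2}\|J'-J\|.$$

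*Proof.* We have $0\preceq M(D,J)\preceq D$, and $M(D,J)\preceq\gamma J^{-1}$ when $J\succ0$. So every matrix $M$ below is both $O(\lambda^{-2})$ and $O(\gamma)$. The claim follows from the identities
$$M(D',J)-M(D,J)=\{I-M(D',J)J/\gamma\}(D'-D)\{I-JM(D,J)/\gamma\},$$
$$M(D',J')-M(D',J)=M(D',J')(J-J')M(D',J)/\gamma.\qquad∎$$

**Lemma 4.** *If $\widehat F=F_1+R$ with $R=O_p(\sqrt T/\lambda)$ and $F^\top R=o_p(T/\lambda)$, then $\mathcal L(\widehat F)=R^\top R/T+o_p(\lambda^{-2})$.*

*Proof.* We have $(I-P_{\widehat F})F_1=-(I-P_{\widehat F})R$. Moreover,
$$\|P_{\widehat F}R\|\le\frac{\|F_1^\top R\|+\|R\|^2}{\sigma_r(\widehat F)}=o_p(\sqrt T/\lambda).$$
Finally, $F=F_1(I_r+o_p(1))$. ∎

## C Proofs in Section 2

### C.1 Proof of Proposition 1

Let $\xi=\|P_{\widehat U}-P_U\|$. Then
$$\widehat U(L^\top\widehat U)^{-1}=P_{\widehat U}L(L^\top P_{\widehat U}L)^{-1}=L^\dagger+O_p(\xi/\lambda).$$
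Put $\Delta=E^\top L^\dagger$. Since $E=O_p(\sqrt n)$ and $\xi=o_p(\sqrt{T/n})$,
$$Y_0:=X^\top\widehat U(L^\top\widehat U)^{-1}=F+\Delta+o_p(\sqrt T/\lambda).$$

Lemma 1(b) and (c) give $\Delta^\top\Delta/T=V_{\rm PC}+o_p(\lambda^{-2})$ and $F^\top\Delta=O_p(\sqrt T/\lambda)$. Hence $Y_0^\top Y_0/T=F^\top F/T+o_p(1/\lambda)$, and
$$Y_0(Y_0^\top Y_0/T)^{-1/2}=F_1+\Delta+o_p(\sqrt T/\lambda).\tag{6}$$
The first claim follows from Lemma 4.

For PCA, Wedin's theorem gives $\xi=O_p(\lambda^{-1}\sqrt{n/T})$. This is $o_p(\sqrt{T/n})$ because $n/T=o(\lambda)$. ∎

### C.2 Proof of Proposition 2

(i) Let $\psi$ be the output of the filter $s^{-1}$ applied to $f$. It is jointly Gaussian with $f$, and $\mathbb E[\psi_0f_k^\top]=\mathbf 1\{k=0\}I_r$. Gaussian integration by parts then gives (4). The spectral densities of $\psi$ and $f^-$ are $s^{-1}$ and $s/h^2$. Substituting in (5) gives the formula.

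(ii) If $Ja=0$, then $a^\top\psi_t=a^\top Cf_t^-$. Applying the filter $h$ gives
$$\sum_kh_k\,a^\top\psi_{t+k}=a^\top Cf_t.$$
Multiply by $f_t^\top$ and take expectations to obtain $Ca=a$.

Now let $g=\exp\{i\sum_s(u_sa+v_s)^\top f_s\}$, where the sum is finite and each $v_s\perp a$. By (4) and the last display,
$$\partial_{u_t}\mathbb Eg=i\,\mathbb E[a^\top f_t\,g]=-\sum_sh_{t-s}u_s\,\mathbb Eg.$$
Hence $\mathbb Eg=\exp(-\tfrac12\sum_{t,s}h_{t-s}u_tu_s)\,\mathbb Eg|_{u=0}$, which is the stated Gaussianity and independence.

Conversely, for such a factor the score in direction $a$ is $a^\top\psi=a^\top f^-$. Its part orthogonal to $f^-$ is zero, so $Ja=0$. ∎

## D Proofs in Section 3

### D.1 Proof of Theorem 1

Suppose that $\widehat F_0$ is replaced by $\widehat F_0O$ with $O$ orthogonal. The dictionary then changes by an invertible linear map $\mathcal T$. So $\widetilde\Phi,\widehat\Omega,\widehat\Lambda$ become $\widetilde\Phi\mathcal T^\top,\mathcal T\widehat\Omega\mathcal T^\top,\mathcal T\widehat\Lambda O$, and the output becomes $\widehat FO$. We may therefore take $\widehat F_0$ to be the left side of (6), with $\widehat U$ from PCA.

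The matrix $O_1=\Sigma_{\rm C}^{-1/2}LV_{\rm GLS}^{1/2}$ has orthonormal columns. Complete it to an orthogonal matrix $[O_1,O_2]$, and put
$$\Xi=\widetilde E^\top O_2,\qquad B=O_2^\top\Sigma_{\rm C}^{1/2}L^\dagger.$$
Since $O_1^\top\Sigma_{\rm C}^{1/2}L^\dagger=V_{\rm GLS}^{1/2}$, we have
$$\Delta=\widetilde E^\top(O_1V_{\rm GLS}^{1/2}+O_2B),\qquad B^\top B=D.\tag{7}$$
Also $\Xi=X^\top\Sigma_{\rm C}^{-1/2}O_2$, and $\Sigma_{\rm C}^{-1/2}O_2$ spans the orthogonal complement of $L$. So whenever $L^\top\widehat U$ is invertible, $\Xi$ and $\widehat F_0$ together span the columns of $X^\top$.

**Consistency of the auxiliary estimates.** Weyl's inequality gives $\widehat\lambda/\sigma_r(L)\to_p1$.

The matrix $\widehat E-E$ has rank at most $2r$. Its norm is at most $2\|E\|$, since $\|\widehat E\|=\sigma_{r+1}(X)\le\|E\|$. Replacing $\widehat e_t$ by the true noise therefore changes every lagged sum in Step 1 by $O_p(n)$, uniformly in the lag. By Lemma 1(b), the true sum at lag $k$ has mean $(T-|k|)h_k\operatorname{Tr}\Sigma_{\rm C}$ and standard deviation $O(\sqrt{NT})$. Because $\operatorname{Tr}\Sigma_{\rm C}\ge N/\kappa$,
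$$\|\widehat\Sigma_{\rm T}-\Sigma_{\rm T}\|\le\sum_k|\widehat h_k-h_k|=O_p\big(b/(N\wedge T)\big)+o(1)=o_p(1).$$

The functions $\phi$ and $\partial_k\phi$ are Lipschitz, and $\widehat F_0-F=o_p(\sqrt T)$. The ergodic theorem and Lemma 2 now give
$$(\widehat\Gamma,\widehat\Omega,\widehat\Lambda,\widehat J)\to_p(\Gamma,\Omega,\Lambda,J_\phi).$$

Writing $D_1=\widehat J^{1/2}\widehat D\widehat J^{1/2}$, we have $\widehat K=\widehat J^{1/2}(D_1+\gamma I)^{-1}D_1\widehat J^{-1/2}$. The clipping in Step 4 therefore ensures that
$$\widehat K=O_p\big(1\wedge(\gamma\lambda^2)^{-1}\big).\tag{8}$$

**Expansion of $W$ when $\gamma\to0$.** Put $\tau=\lambda^{-1}+\sqrt\gamma$. By Lemma 1(a), $\widetilde E\widetilde E^\top/T=I_N+o_p(1)$. More generally, for $Q$ a function of the factors with bounded norm,
$$\Xi^\top Q\Delta=\operatorname{Tr}(Q\Sigma_{\rm T})B+o_p(T/\lambda).\tag{9}$$

Let $\Phi_1$ be the instrument matrix computed from $F_1$. Lemma 1(c) shows that the rows of $\Delta$ satisfy $\sum_t\|\Delta_t\|^4=O_p(T\lambda^{-4})$. By (6) and Taylor's theorem, column $j$ of $\Phi-\Phi_1$ is
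$$\sum_{l\le r}Q_{jl}\,\Delta_{\cdot l}+o_p(\sqrt T/\lambda).$$
Here $Q_{jl}$ is the banded matrix whose $(t,t+k)$ entry is $[\partial_k\phi]_{jl}$, evaluated at the $t$-th window of $F_1$. It is a function of $F$ with bounded norm, and
$$T^{-1}\operatorname{Tr}(Q_{jl}\Sigma_{\rm T})\to_p[\Lambda+\Gamma^\top]_{jl}.$$
Applying (9) with $Q=Q_{jl}$ and with $Q=I_T$ gives
$$\Xi^\top\Phi=\Xi^\top\Phi_1+TB(\Lambda^\top+\Gamma)+o_p(T/\lambda),\qquad\Xi^\top\widehat F_0=\Xi^\top F_1+TB+o_p(T/\lambda).$$

By Lemma 1(c), $\Xi^\top\widehat F_0=O_p(T\tau)$. The matrix $\Phi_1-F_1\Gamma-\Phi^\circ$ is a function of the factors and is $o_p(\sqrt T)$. Another use of Lemma 1(c) yields
$$T^{-1}\Xi^\top\widetilde\Phi=B\Lambda^\top+T^{-1}\Xi^\top\Phi^\circ+o_p(\tau).$$

Let $\widetilde\Xi=(I-P_{\widehat F_0})\Xi$, so that $\widetilde\Xi=\Xi+o_p(\sqrt T)$. Since $\widetilde\Phi$ is orthogonal to $\widehat F_0$,
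$$P_{X^\top}\widetilde\Phi=\widetilde\Xi(\widetilde\Xi^\top\widetilde\Xi)^{-1}\Xi^\top\widetilde\Phi.$$
It follows that
$$W=\Xi(B+B')+o_p(\sqrt T\tau),\qquad B':=T^{-1}\Xi^\top\Phi^\circ\Omega^{-1}\Lambda J_\phi^{-1}.\tag{10}$$
Lemma 1(b), with $S=O_2O_2^\top$, together with Lemma 2 and Lemma 1(c), gives
$$B'^\top B'=\gamma J_\phi^{-1}+o_p(\gamma),\qquad B^\top B'=O_p(\lambda^{-1}T^{-1/2})=o_p(\tau^2).\tag{11}$$

By passing to subsequences, it suffices to treat the following two cases.

**The case $\gamma\lambda^2\to\infty$.** Here $W=O_p(\sqrt{T\gamma})$. This follows from (10) and (11) if $\gamma\to0$, and from $W=O_p(\sqrt T)$ if $\gamma$ is bounded below. By (8),
$$W\widehat K=O_p\big(\sqrt T/(\lambda^2\sqrt\gamma)\big)=o_p(\sqrt T/\lambda).$$
So (6) and Lemma 4 give $\mathcal L(\widehat F)=V_{\rm PC}+o_p(\lambda^{-2})$. In this case we also have
$$M(D,J_\phi)=D-M(D,J_\phi)J_\phi D/\gamma=D+o(\lambda^{-2}),\tag{12}$$
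which proves the claim.

**The case $\gamma\lambda^2=O(1)$.** Now $\gamma\to0$ and $\tau\asymp1/\lambda$. By (10) and (11),
$$W^\top W/T-\gamma\widehat J^{-1}=D+o_p(\lambda^{-2}).$$
Clipping is the Frobenius projection onto a convex set. That set contains $D$ with probability tending to one, because $\|D\|\le\kappa/\sigma_r^2(L)$. Hence $\widehat D=D+o_p(\lambda^{-2})$.

By (6), (7) and (10),
$$\widehat F=F_1+\widetilde E^\top\big[O_1V_{\rm GLS}^{1/2}+O_2\{B(I-\widehat K)-B'\widehat K\}\big]+o_p(\sqrt T/\lambda).$$
The bracket is $O_p(1/\lambda)$, and $\widetilde EF=O_p(\sqrt{NT})=o_p(T)$. So Lemma 4 applies, and with (11) it gives
$$\mathcal L(\widehat F)=V_{\rm GLS}+\mathcal Q(\widehat K)+o_p(\lambda^{-2}),\qquad\mathcal Q(K):=(I-K)^\top D(I-K)+\gamma K^\top J_\phi^{-1}K.$$

Completing the square shows that $\mathcal Q$ is minimized, in the positive semidefinite order, at $K_*=(D+\gamma J_\phi^{-1})^{-1}D$. The minimum is $M(D,J_\phi)$. Likewise, $\widehat K$ minimizes the function $\widehat{\mathcal Q}$ built from $\widehat D$ and $\widehat J$. Both minimizers are $O_p(1)$, and $\widehat{\mathcal Q}-\mathcal Q=o_p(\lambda^{-2})$ uniformly on bounded sets. Therefore $\mathcal Q(\widehat K)=M(D,J_\phi)+o_p(\lambda^{-2})$. ∎

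### D.2 Proof of Theorem 2

**The prior.** Let $V$ and $D_0$ be the values of $V_{\rm GLS}$ and of the gap at $(L_0,\Sigma_0)$. In this proof, set
$$D=D_0+\lambda^{-3}I_r,\qquad q=\min\{N-r,\lceil T/\lambda+\sqrt T\rceil\}.$$
Then $q\to\infty$ and $q/T\to0$. Fix $\alpha>0$. Independently of each other and of the factor process, draw:

- $B\in\mathbb R^{q\times r}$ with i.i.d. rows $\mathcal N(0,D/q)$;
- $A\in\mathbb R^{q\times r}$ with i.i.d. entries $\mathcal N(0,\alpha^2/T)$;
- $H\in\mathbb R^{T\times r}$, centered Gaussian with $\operatorname{Cov}(H_{tj},H_{sl})=h_{t-s}V_{jl}$;
- $\Xi\in\mathbb R^{T\times q}$ and $Z'\in\mathbb R^{T\times(N-r-q)}$ with i.i.d. columns $\mathcal N(0,\Sigma_{\rm T})$.

Write $U_\perp(U_\perp^\top\Sigma_0U_\perp)^{1/2}=[R_1,R_2]$, where $R_1$ has $q$ columns. Define
$$\bar F=F+H,\qquad Z=\Xi+\bar FA^\top,\qquad Y=\bar F+ZB,\qquad X^\top=YL_0^\top+ZR_1^\top+Z'R_2^\top.$$
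Observing $X$ is equivalent to observing $(Y,Z,Z')$. Given $(A,B)$, the matrix $X$ follows (1) with Gaussian noise and
$$L=L_0(I+B^\top A)+R_1A,\qquad\Sigma_{\rm C}=LVL^\top+(L_0B^\top+R_1)(L_0B^\top+R_1)^\top+R_2R_2^\top.$$

The square matrix $[L,\,L_0B^\top+R_1,\,R_2]$ has the same nonzero determinant as $[L_0,R_1,R_2]$. Hence $\Sigma_{\rm C}\succ0$ and $(L^\top\Sigma_{\rm C}^{-1}L)^{-1}=V$.

We have $A=O_p(\sqrt{q/T})$ and $B^\top B=D_0+o_p(\lambda^{-2})$. So $L-L_0=o_p(1)$, and both diagonal blocks of $\Sigma_{\rm C}-\Sigma_0$ in the basis $[U,U_\perp]$ are $o_p(1)$. Consequently $\|\Sigma_{\rm C}\|\le2\kappa+o_p(1)$. Also $\operatorname{Tr}\Sigma_{\rm C}\ge\operatorname{Tr}(U_\perp^\top\Sigma_0U_\perp)\ge N/\kappa-r\kappa$. Thus the prior probability of $\mathcal N_\delta$ tends to one.

**Reduction to one direction.** Let $J_\alpha=J+C^2/\alpha^2\succ0$ and
$$M=\{D^{-1}+(T/q)J_\alpha\}^{-1}.$$
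If $q=N-r$, then $M\succeq(1-o(1))M(D,J_\alpha)$. Otherwise $T/q\le\lambda$, and $M=D+O(\lambda^{-3})$. In both cases Lemma 3 gives
$$V+M\succeq\mathcal R_0(J)-\{O(\alpha^{-2})+o(1)\}\lambda^{-2}I_r.$$

We may take $\alpha$ arbitrarily large and write $S=\sum_{j\le r}a_ja_j^\top$. It therefore suffices to prove the following under the prior. For every bounded deterministic sequence $a\in\mathbb R^r$ with $\nu:=a^\top(V+M)a\gtrsim\lambda^{-2}$, and every $\eta\in(0,1/2)$,
$$\mathbb P\{\|\Pi Fa\|^2\le(1-2\eta)T\nu\}\to0,\qquad\Pi:=I_T-P_{\widehat F}.\tag{13}$$
Subsequences with $\lambda^2\nu\to0$ need no argument, because the loss is nonnegative.

**The scores.** By (4), the distributional gradient of the law of $F$ is $-\mathbb E[\Psi\mid F]$ times that law. This is a finite measure, so $F$ has a density $p_F\in W^{1,1}$, with $-\nabla\log p_F=\mathbb E[\Psi\mid F]$.

The map $(F,\Xi,H,A,B)\mapsto(Y,Z,H,A,B)$ is a diffeomorphism with unit Jacobian. Its inverse is given by
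$$F=Y-ZB-H,\qquad\Xi=Z-(Y-ZB)A^\top.$$
So the joint density of $(Y,Z,H,A,B)$ is
$$\pi=p_F(Y-ZB-H)\;p_\Xi\big(Z-(Y-ZB)A^\top\big)\;p_H(H)\,p_A(A)\,p_B(B).$$

Differentiate with $(Y,Z)$ held fixed. The quantities $-\nabla_H\log\pi$ and $-\nabla_B\log\pi+(\nabla_A\log\pi)C$ are obtained by replacing $\Psi$ with $\mathbb E[\Psi\mid F]$ in
$$\mathsf S_H=\Sigma_{\rm T}^{-1}HV^{-1}-\Psi,$$
$$\mathsf S_B=qBD^{-1}-Z^\top\Psi+Z^\top\Sigma_{\rm T}^{-1}\Xi A+\Xi^\top\Sigma_{\rm T}^{-1}\bar FC-TAC/\alpha^2.$$
All of these terms are integrable. Let $g(X,H,B)$ be bounded, measurable in $X$, and $C^1$ in $(H,B)$ with bounded gradient. Integration by parts in $(H,A,B)$ gives
$$\mathbb E[g\,\mathsf S_H]=\mathbb E\nabla_Hg,\qquad\mathbb E[g\,\mathsf S_B]=\mathbb E\nabla_Bg.\tag{14}$$
We may keep $\Psi$ in (14), because the scores are affine in $\Psi$ and the other draws are independent of the factor process.

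Substituting $Z=\Xi+\bar FA^\top$ gives $\mathsf S_B=\mathsf S_0+\mathsf R$, where
$$\mathsf S_0=qBD^{-1}-\Xi^\top\Psi^*-TAC/\alpha^2,$$
$$\mathsf R=\Xi^\top(\Sigma_{\rm T}^{-1}\bar F-F^-)C-A(\bar F^\top\Psi-TI_r)+(\Xi^\top\Sigma_{\rm T}^{-1}\Xi-TI_q)A+A\bar F^\top\Sigma_{\rm T}^{-1}\Xi A.$$

The four terms of $\mathsf R$ have expected norms
$$\sqrt q\cdot o(\sqrt T),\qquad\sqrt{q/T}\cdot o(T),\qquad O(\sqrt{qT}\sqrt{q/T}),\qquad O\big((q/T)\sqrt{qT}\big).$$
The first uses Lemma 2 and $\mathbb E\|H\|_{\rm F}^2=O(T/\lambda^2)$. The second uses the ergodic theorem and $\mathbb E[f_0\psi_0^\top]=I_r$. The third uses the standard spectral bound for a Wishart matrix. The fourth uses the independence of $A$, $\bar F$ and $\Xi$. Hence
$$\mathbb E\|\mathsf R\|=o(\sqrt{qT}).\tag{15}$$

**The length of the combined score.** Since $Z-\Xi=O_p(\sqrt q)$, Lemma 1(a) gives $Z^\top Z/T=I_q+o_p(1)$. Choose $\eta_T\to0$ such that the event
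$$\mathcal E=\{\|Z^\top Z/T-I_q\|\le\eta_T\}$$
has probability tending to one. This event depends only on $X$. Define
$$\zeta=\Sigma_{\rm T}\mathsf S_HVa+q^{-1}Z\mathsf S_BMa,\qquad v=q^{-1}\mathsf S_0Ma,\qquad\zeta_0=Ha+Zv.$$
Then $\zeta-\zeta_0=-\Sigma_{\rm T}\Psi Va+q^{-1}Z\mathsf RMa$. We have $\|M\|\lesssim\lambda^{-2}\wedge(q/T)\le\lambda^{-1}\sqrt{q/T}$. Together with (15), this gives
$$\mathbb E[\mathbf 1_{\mathcal E}\|\zeta-\zeta_0\|]=o(\sqrt T/\lambda).$$

Given the factor process, the rows of $\mathsf S_0$ are i.i.d. centered Gaussian vectors with covariance
$$qD^{-1}+\Psi^{*\top}\Sigma_{\rm T}\Psi^*+TC^2/\alpha^2=qM^{-1}+(\Psi^{*\top}\Sigma_{\rm T}\Psi^*-TJ).$$
The last term is $o(T)$ in $L^1$ by Lemma 2, whereas $qM^{-1}\succeq TJ_\alpha$. Therefore $\|v\|^2=(1+o_p(1))a^\top Ma$ and $\mathbb E\|v\|^2\lesssim a^\top Ma$.

Next, $\|Ha\|^2=(1+o_p(1))Ta^\top Va$. Because $H$ and $\Xi$ are independent,
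$$\|Z^\top Ha\|\le\|\Xi^\top Ha\|+\|Z-\Xi\|\,\|Ha\|=O_p(\sqrt q\,\|Ha\|).$$
So the cross term in $\|\zeta_0\|^2$ is negligible, and $\|\zeta_0\|^2/(T\nu)\to_p1$. Moreover, $\mathbb E[\mathbf 1_{\mathcal E}\|\zeta_0\|^2]=O(T\nu)$. By uniform integrability,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big|\,\|\zeta\|/\sqrt{T\nu}-1\big|\Big]\to0.\tag{16}$$

**Integration by parts with a cutoff.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1-2\eta]$ and zero on $[1-\eta,\infty)$. For $x\in\mathbb R^T$, put
$$g(x)=\mathbf 1_{\mathcal E}\,\chi\big(\|\Pi x\|^2/(T\nu)\big)\,\Pi x.$$
We evaluate $g$ and $\chi$ at $x=Fa=Ya-ZBa-Ha$. This is a function of $(X,H,B)$, so (14) applies to the coordinates of $\Sigma_{\rm T}g$ and $Z^\top g$. It gives
$$-\mathbb E[g^\top\zeta]=\mathbb E\operatorname{Tr}(\mathcal M\nabla g),\qquad\mathcal M:=(a^\top Va)\Sigma_{\rm T}+(a^\top Ma)ZZ^\top/q.\tag{17}$$

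On $\mathcal E$ we have $\operatorname{Tr}\mathcal M=(1+o(1))T\nu$ and $\|\mathcal M\|\lesssim T\nu/q$, and
$$\nabla g=\chi\,\Pi+2\chi'\,\Pi xx^\top\Pi/(T\nu).$$
The projector $I_T-\Pi$ has rank at most $r$, and $\chi'$ vanishes unless $\|\Pi x\|^2\le T\nu$. Hence, on $\mathcal E$,
$$\operatorname{Tr}(\mathcal M\nabla g)\ge\chi\operatorname{Tr}\mathcal M-(r+2\|\chi'\|_\infty)\|\mathcal M\|.$$

Write $\beta_T=\mathbb E[\mathbf 1_{\mathcal E}\chi]$. The right side of (17) is then at least $T\nu(\beta_T-o(1))$.

On the other hand, $\|g\|\le\mathbf 1_{\mathcal E}\chi\sqrt{(1-\eta)T\nu}$. By (16), the left side of (17) is at most $T\nu\sqrt{1-\eta}\,(\beta_T+o(1))$.

These two bounds force $\beta_T\to0$. Since $\chi=1$ on the event in (13), this proves (13).

**Known loadings.** Set $A=0$, so that $L=L_0$ and $Z=\Xi$, and omit the derivative in $A$. Then $\mathsf S_B=qBD^{-1}-\Xi^\top\Psi$, with no remainder. The same argument applies with $\langle\psi,\psi\rangle_h=J+C\succ0$ in place of $J_\alpha$. ∎

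### D.3 Proofs of Corollaries 1 and 2

For Corollary 1(i), apply (12) with $J$ or $J+C$ in place of $J_\phi$, and use Theorem 2 and Proposition 1. For part (ii), note that $M(D,J_\phi)\preceq\gamma J_\phi^{-1}=o(\lambda^{-2})$.

For Corollary 2, orthogonality gives
$$\|XP_{\widehat F}-LF^\top\|_{\rm F}^2=T\operatorname{Tr}[L^\top L\,\mathcal L(\widehat F)]+\|EP_{\widehat F}\|_{\rm F}^2.$$
The proof of Theorem 1 shows that $\widehat F=F_1+O_p(\sqrt T/\lambda)$. When $N=o(T)$, Lemma 1 therefore gives
$$EP_{\widehat F}=O_p(\sqrt N+\sqrt T/\lambda)=o_p(\sqrt T).$$
This proves the upper bound.

For the lower bound, set $\widehat F=\widehat{\mathcal C}^\top U$. Then
$$T^{-1}\|\widehat{\mathcal C}-LF^\top\|_{\rm F}^2\ge T^{-1}\|\widehat F-FL^\top U\|_{\rm F}^2\ge\operatorname{Tr}[L^\top UU^\top L\,\mathcal L(\widehat F)].$$
On $\mathcal N_\delta$ we have $L^\top UU^\top L\succeq(1-o(1))L_0^\top L_0$. Apply Theorem 2 with $S=L_0^\top L_0/\lambda^2$. ∎

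## E Proofs in Section 4

### E.1 Proof of Proposition 3

The entries of $\phi(w_0)$ and $f_0$ are linearly independent real analytic functions of $w_0$. As shown in Section D.2, $w_0$ has a density. Hence $\Omega\succ0$.

By (4), $\Lambda=\langle\phi^\circ,\psi\rangle_h$. Also $\langle\phi^\circ,f^-\rangle_h=\mathbb E[\phi_0^\circ f_0^\top]=0$, so $\Lambda=\langle\phi^\circ,\psi^*\rangle_h$. Thus $J_\phi$ is the Gram matrix of the $\langle\cdot,\cdot\rangle_h$-projection of $\psi^*$ onto the span of $\phi^\circ$. In particular, $J_\phi\preceq J$.

The products of $e^{-\|w\|^2/2}$ with polynomials are uniformly dense in the continuous functions vanishing at infinity. As $d\to\infty$, their span therefore approximates every square-integrable function of $w_0$. As $m\to\infty$, such functions approximate $\psi_0^*$ in $L^2$.

The map $a_0\mapsto a_0-\mathbb E[a_0f_0^\top]f_0$ is continuous on $L^2$. It sends $\phi$ to $\phi^\circ$ and fixes $\psi_0^*$. Hence the span of $\phi^\circ$ approximates $\psi^*$, and $J_\phi\to J$.

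For Gaussian factors, $\psi_0^*$ lies in the closed linear span of the $f_t$. The linear instruments then suffice. ∎

### E.2 Proof of Corollary 3

By Proposition 3, choose $\phi$ with $J_\phi\succeq J/2$ and $\|J_\phi-J\|$ small. Lemma 3 then gives $\|\mathcal R(J_\phi)-\mathcal R(J)\|\le\epsilon\lambda^{-2}/2$, uniformly over $\Theta(\kappa)$. The claim follows from Theorem 1. ∎
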